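# PROJECTION ESTIMATES UNDER MISSPECIFIED CONVEXITY-TYPE CONSTRAINTS IN ONE VARIABLE

Claude

*Autonomous unpublished manuscript*

If an estimator with a limit distribution in $L^2$ is projected onto a closed, convex parameter set, the projection is known to have a limit distribution too, provided the set contains the true function. We remove this proviso for $k$-monotone functions on an interval, for bivariate Pickands dependence functions, and for support functions of planar convex sets. The only cases left out are those in which the projected true function describes complete dependence or a set without interior. We determine exactly where the projection operator is directionally differentiable and compute its derivative, with no restriction on the set of active constraints. For constraints of order two, continuity of the true function is enough and boundedness is not. The projection onto the $k$-monotone functions is directionally differentiable everywhere if and only if $k\notin\{2,3,4\}$. For constraints of order two and a bounded, integrable true function, the usual grid approximations preserve the limit if their mesh is of smaller order than the estimation error. Under non-degeneracy conditions, coarser grids do not.

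*Keywords:* directional differentiability, $k$-monotone function, misspecification, obstacle problem, Pickands dependence function, projection, support function.

## 1 INTRODUCTION

Suppose a function is estimated by computing an unconstrained estimator and projecting it onto a class of functions of a prescribed shape. Suppose also that the prescription is wrong. The projected estimator then tends to the member of the class that is nearest to the truth. Does it still have a limit distribution, and if so, which one?

Let $\mathcal F$ be a closed, convex subset of a Hilbert space and let $\varepsilon_n^{-1}(\hat f_n-f_0)\rightsquigarrow g$. The main theorem of Fils-Villetard, Guillou and Segers ([10], Theorem 3.4; see also [11, 12]) concerns the case $f_0\in\mathcal F$. The normalized projection estimator then converges to the projection of $g$ onto the tangent cone at $f_0$, and so do sufficiently fine finite-dimensional approximations. The reason is that the projection is directionally differentiable at the points of $\mathcal F$, a fact due to Zarantonello [24]. Outside $\mathcal F$, differentiability can fail even in finite dimensions [16, 21]. An extension to $f_0\notin\mathcal F$ must therefore use the structure of $\mathcal F$.

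The aim of this paper is to give that extension for the three parameter sets studied in detail in [10], namely convex functions, Pickands dependence functions and support functions, and for $k$-monotone functions of every order. We assume only that the projection of $f_0$ is neither the Pickands function of complete dependence nor the support function of a point or a segment. The results are as follows.

- The projection is directionally differentiable at $f_0$ if and only if at most two scalar limits exist at each isolated knot of the projected function. The derivative solves an explicit penalized least-squares problem (Theorem 3.3).
- This condition yields the limit distribution of the projection estimator. It is also necessary for a limit distribution to exist, provided $g$ has full support and a finite second moment and $\varepsilon_{n+1}/\varepsilon_n\to1$ (Theorem 3.4).
- The condition holds for every continuous $f_0$ if the order $k$ of the constraint is 2 or 4, for every differentiable $f_0$ if $k=3$, and for every $f_0\in L^2$ if $k=1$ or $k\ge5$. For each of $k=2,3,4$ it can fail (Lemmas 3.1 and 3.2).
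- For bounded, integrable $f_0$, the approximations of [10] with grid parameter $m_n$ are equivalent to the exact projection if $m_n\varepsilon_n\to\infty$. Under non-degeneracy conditions this rate is necessary (Theorem 3.6).

In statistics, misspecified shape constraints have been analysed for the Grenander estimator [14], for discrete log-concave distributions [2], and in finite dimensions [5, 8]. The Hilbert space treatment of Fang and Santos [9] is for $f_0\in\mathcal F$. In optimization, Mignot [17] and Haraux [13] proved directional differentiability for polyhedric sets. This covers $k=1$, for which we claim nothing new; see [19] for that approach in the Sobolev space $H_0^2$. In general, directional differentiability is equivalent to second-order epi-differentiability [6, 7]. Our proof follows that scheme, and the work lies in deciding when the epi-limit exists. The curvature term produced by a non-degenerate knot is familiar from semi-infinite programming [3, 15, 20]. The closest result we know is that of Wachsmuth and Walter [23], who also work on the dual side and compute second epi-derivatives for problems over measures whose solution has finitely many atoms. Here the measure is arbitrary, the contact may be degenerate, strict complementarity is not assumed, and the criterion is necessary as well as sufficient.

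As in [10], all limits are in the $L^2$ topology, and the initial estimator must have a limit distribution in that topology. Our arguments are specific to functions of one variable.

Section 2 introduces the parameter sets and the estimators, and section 3 contains the main results. Sections 4 to 6 specialize them to the three types of constraint. Proofs are collected in the appendix.

## 2 THE ESTIMATORS

Throughout, $\mathbb H=L^2(I)$, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. We write $a_\pm=\max(\pm a,0)$ and use the conventions $1/0=\infty$ and $\infty\cdot0=0$.

### 2.1 The parameter sets

Each parameter set $\mathcal F$ comes with an order $k$, a Hilbert space $X$ of test functions, an operator $L:X\to\mathbb H$ and a linear functional $\ell$ on $X$. Each $f\in\mathcal F$ has an associated non-negative Radon measure $\mu_f$ on $I$.

**(M)** Let $I=(0,b)$ with $0<b\le\infty$, and let $k\ge1$. The set $\mathcal M_k$ of *$k$-monotone functions* consists of the $f\in\mathbb H$ for which the distribution $\mu_f=(-1)^kf^{(k)}$ is non-negative. The space $X$ is the completion of $C_c^\infty(I)$ under $\|\phi^{(k)}\|$, with $L\phi=\phi^{(k)}$ and $\ell=0$. For $b=\infty$, the set $\mathcal M_2$ is the class $\mathcal C$ of convex functions in [10].

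**(P)** Let $I=[0,1]$ and $k=2$. The set $\mathcal A$ of *Pickands dependence functions* consists of the functions
$$f(y)=1-y+\int(y-x)_+\,d\mu_f(x),$$
where $\mu_f$ has mass 2 and first moment 1. Here $X=H^2(I)$, $L\phi=\phi''$ and $\ell(\phi)=\phi(0)+\phi(1)+\phi'(0)-\phi'(1)$.

**(S)** Let $I=\mathbb R/2\pi\mathbb Z$ and $k=2$. The set $\mathcal S$ of *support functions* consists of the $f$ for which $\mu_f=f+f''$ is non-negative. Here $X=H^2(I)$, $L\phi=\phi+\phi''$ and $\ell=0$.

From now on $\mathcal F$ is one of these sets. In each case $L$ has closed range and a finite-dimensional kernel, and weak convergence in $X$ implies convergence in $C^{k-1}$ on compact sets. Moreover,
$$\int\phi\,d\mu_f=\Lambda_f(\phi):=\langle f,L\phi\rangle+\ell(\phi)\tag{2.1}$$
for $f\in\mathcal F$ and every $\phi\in X$ that is compactly supported or non-negative; see Appendix A.1.

### 2.2 The projection estimator and its approximations

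Write $\Pi h$ for the point of $\mathcal F$ nearest to $h$. The projection estimator based on $\hat f_n$ is $\hat f_n^{\rm p}=\Pi\hat f_n$.

For $\mathcal C$, $\mathcal A$ and $\mathcal S$, let $T_m$ be, respectively, the grid
$$\{(j/m)^2:1\le j\le m^2\},\qquad\{j/m:0\le j\le m\},\qquad\{2\pi j/m:1\le j\le m\},$$
where $m\geq3$. The finite-dimensional classes of [10] are $\mathcal F_m=\{f\in\mathcal F:\mu_f(I\setminus T_m)=0\}$. We write $\Pi_m$ for the projection onto $\mathcal F_m$ and put $\hat f^{\rm p}_{n,m}=\Pi_m\hat f_n$.

Both projections are described by a Lagrange multiplier. For $\mathcal C$, part (i) below is Lemma 4.1 in [10].

**Lemma 2.1.** *Let $h\in\mathbb H$.*

*(i) An element $f\in\mathcal F$ equals $\Pi h$ if and only if there is $G\in X$ with $LG=f-h$, $G\ge0$ and $\int G\,d\mu_f=0$.*

*(ii) If $f=\Pi_mh$, there is $G\in X$ with $LG=f-h$, $G\ge0$ on $T_m$ and $\int G\,d\mu_f=0$.*

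## 3 ASYMPTOTICS

Fix $f_0\in\mathbb H$, not necessarily in $\mathcal F$. Put $f_*=\Pi f_0$ and $\mu=\mu_{f_*}$, and let $S\subset I$ be the support of $\mu$. Throughout this section we assume:

**(N)** No non-zero element of $\ker L$ vanishes on all of $S$.

In case (M) this always holds. In case (P) it excludes only $f_*(y)=\max(y,1-y)$, and in case (S) only the support functions of points and segments. Under (N), the multiplier $G$ of $f_0$ in Lemma 2.1(i) is unique. Its zero set $Z$ contains $S$.

### 3.1 Regular points

For $k\ge2$, a *knot* is an isolated point of $S$. For $k=1$ we declare that there are no knots. The set $K$ of knots is countable. A knot $x$ is *flat* if $k\ge3$ and $G''(x)=0$, and *simple* otherwise.

For each knot $x$, choose $\rho>0$ so small that the points of $I$ within distance $\rho$ of $x$ form a compact interval containing no other point of $S$. We also require that, on each side of $x$, either the zeros of $G$ accumulate at $x$ or this interval contains none. For $t\ge0$, define
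$$\omega_x^\pm(t)=\max\{ts-G(x\pm s):0\le s\le\rho,\ x\pm s\in I\}\qquad\text{if $x$ is simple},$$
$$\omega_x^0(t)=\min_{\alpha\in\mathbb R}\ \max_{|s|\le\rho}\{\alpha s+ts^2/2-G(x+s)\}\qquad\text{if $x$ is flat}.$$
These functions are convex and non-decreasing, and they vanish at zero.

We call $f_0$ *regular* if, for each of these functions, the limit
$$c_x^\bullet=\lim_{t\downarrow0}\omega_x^\bullet(t)/t^2,\qquad\bullet\in\{+,-,0\},\tag{3.1}$$
exists in $[0,\infty]$. By Lemma A.2, the choice of $\rho$ is immaterial. Nothing is required at the non-isolated points of $S$, and no uniformity over $K$ is required.

**Lemma 3.1.** *The limit (3.1) exists in the following cases.*

*(i) If $k=2$, the knot $x$ is interior to $I$ and the one-sided limit $f_0(x\pm)$ exists, then $c_x^\pm=1/(2a)$ with $a=f_*(x)-f_0(x\pm)\ge0$. At an endpoint in case (P), the same holds for the inward side if $G'(x)=0$. The inward limit is zero if $G'(x)\ne0$, and the outward limit is always zero.*

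*(ii) If $k\ge3$ and $x$ is simple, then $c_x^\pm=1/\{2G''(x)\}$.*

*(iii) If $x$ is flat, then $c_x^0=3/(2a)$, where*

- *$a=f_*'(x)-f_0'(x)$ if $k=3$ and $f_0$ is differentiable at $x$;*
- *$a=f_*(x)-f_0(x)$ if $k=4$ and $f_0$ is continuous at $x$;*
- *$a=G^{(4)}(x)$ if $k\ge5$, with no condition on $f_0$.*

For $k=2,3,4$ the smoothness conditions cannot be dropped.

**Lemma 3.2.** *Let $k\in\{2,3,4\}$, and let $f_*\in\mathcal F$ satisfy (N) and have a knot in the interior of $I$. Then $f_*=\Pi f_0$ for some $f_0$ that is not regular. The difference $f_0-f_*$ can be taken bounded, and Lipschitz if $k=3$.*

### 3.2 Limit distributions

Consider the difference quotients
$$D_t(v)=\frac{\Pi(f_0+tv)-f_*}{t},\qquad t>0,\ v\in\mathbb H.$$
We say that $\Pi$ is *directionally differentiable* at $f_0$ if $D_t(v)$ converges in $\mathbb H$ as $t\downarrow0$ for every $v$. Since each $D_t$ is non-expansive, this is the same as one-sided Hadamard differentiability.

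For regular $f_0$ and $\phi\in X$, put
$$\sigma_x(\phi)=\begin{cases}c_x^+\{\phi'(x)_-\}^2+c_x^-\{\phi'(x)_+\}^2&\text{if $x$ is simple},\\ c_x^0\{\phi''(x)_-\}^2+\infty\cdot|\phi'(x)|&\text{if $x$ is flat}.\end{cases}\tag{3.2}$$
Let $\Gamma=\{\phi\in X:\phi\ge0\text{ on }Z,\ \phi=0\text{ on }S\}$, and define
$$R(\phi)=\sum_{x\in K}\mu\{x\}\,\sigma_x(\phi)\quad\text{for }\phi\in\Gamma,\qquad R(\phi)=\infty\quad\text{otherwise}.\tag{3.3}$$
The functional $R$ is convex and lower semicontinuous. By (N), $\|L\phi\|$ is an equivalent norm on the subspace of functions that vanish on $S$. Hence the following are well defined:
$$\phi_v=\operatorname*{arg\,min}_{\phi\in X}\Big\{\tfrac12\|v+L\phi\|^2+R(\phi)\Big\},\qquad D(v)=v+L\phi_v.\tag{3.4}$$

**Theorem 3.3.** *Under (N), $\Pi$ is directionally differentiable at $f_0$ if and only if $f_0$ is regular. In that case its derivative is the map $D$ in (3.4).*

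Now let $\hat f_n$ be random elements of $\mathbb H$ such that, for some $0<\varepsilon_n\to0$,
$$\varepsilon_n^{-1}(\hat f_n-f_0)\rightsquigarrow g\qquad\text{in }\mathbb H.\tag{3.5}$$
Call $g$ *non-degenerate* if $\mathbb E\|g\|^2<\infty$ and the support of its law is all of $\mathbb H$. Gaussian elements with an injective covariance operator are examples.

**Theorem 3.4.** *Assume (N) and (3.5).*

*(i) If $f_0$ is regular, then*
$$\frac{\hat f_n^{\rm p}-f_*}{\varepsilon_n}\rightsquigarrow D(g)\qquad\text{in }\mathbb H.$$

*(ii) Suppose $g$ is non-degenerate and $\varepsilon_{n+1}/\varepsilon_n\to1$. If $f_0$ is not regular, then $\varepsilon_n^{-1}(\hat f_n^{\rm p}-f_*)$ does not converge in distribution.*

If $f_0\in\mathcal F$, then $G=0$ and $f_0$ is regular, so part (i) returns the tangent cone limit of [10]. The next result says when $D$ is linear, in which case Gaussian limits remain Gaussian.

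**Corollary 3.5.** *Assume (N) and let $f_0$ be regular. Then $D$ is linear if and only if $Z=S$, $c_x^+=c_x^-$ at every simple knot, and $c_x^0=0$ at every flat knot.*

### 3.3 Finite-dimensional approximations

Under misspecification, the knots of the estimator move by amounts of order $\varepsilon_n$, and the grid has to resolve these movements.

**Theorem 3.6.** *Let $\mathcal F$ be $\mathcal C$, $\mathcal A$ or $\mathcal S$, and assume (N) and (3.5).*

*(i) If $f_0$ is bounded and integrable and $m_n\varepsilon_n\to\infty$, then $\|\hat f^{\rm p}_{n,m_n}-\hat f^{\rm p}_n\|=o_p(\varepsilon_n)$. If $f_0$ is also regular, it follows that*
$$\frac{\hat f^{\rm p}_{n,m_n}-f_*}{\varepsilon_n}\rightsquigarrow D(g).\tag{3.6}$$

*(ii) Let $f_0$ be regular and $g$ non-degenerate. Suppose there is an interior knot $x$ at which $f_0$ is continuous and $f_0(x)\ne f_*(x)$. Then (3.6) implies $m_n\varepsilon_n\to\infty$.*

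## 4 CONVEX AND $k$-MONOTONE FUNCTIONS

In case (M), condition (N) is automatic, and the classification is complete.

**Corollary 4.1.** *The projection onto $\mathcal M_k$ is directionally differentiable at every point of $L^2(0,b)$ if and only if $k\notin\{2,3,4\}$. The same equivalence holds for the projection of $H_0^k(0,1)$, normed by $\|\phi^{(k)}\|$, onto its cone of non-negative functions.*

The second projection is the solution map of the one-dimensional obstacle problem of order $2k$. The exceptional orders have a simple explanation. For $k=1$, displacing a knot by $t$ changes the function by much more than $t$ in $L^2$, so no curvature term arises. For $k\ge2$, a knot can be displaced by $t$, at a cost governed by $G''$. For $k\ge3$, it can also split into two knots at distance $t^{1/2}$, at a cost governed by $G^{(4)}$. Theorem 3.3 shows that no further effect occurs, and from $k=5$ on, $G^{(4)}$ is automatically continuous.

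As an example, let $\hat f_n$ be the empirical survival function of an independent sample on $(0,\infty)$, and suppose that the survival function $f_0$ is continuous, strictly decreasing and integrable. The central limit theorem in $\mathbb H$ gives (3.5) with $\varepsilon_n=n^{-1/2}$. The Gaussian limit is non-degenerate, because the variance of $\int_0^Yv$, with $Y$ an observation, vanishes only for $v=0$. Theorem 3.4(i) thus applies for every $k\ne3$, whatever the shape of $f_0$. For $k=3$ it applies if $f_0$ is differentiable.

## 5 EXTREME-VALUE COPULAS

If an estimator of a Pickands function is applied to data whose copula is not an extreme-value copula, its limit $f_0$ need not lie in $\mathcal A$.

**Corollary 5.1.** *Let $\mathcal F=\mathcal A$, let $f_0$ be continuous on $[0,1]$, and suppose $f_*$ is not the function $\max(y,1-y)$. Assume (3.5) with $\varepsilon_n=n^{-1/2}$. Then $n^{1/2}(\hat f_n^{\rm p}-f_*)\rightsquigarrow D(g)$. If, in addition, $g$ is non-degenerate and $f_0\ne f_*$ at some point of $S\cap(0,1)$, then (3.6) holds if and only if $m_n/n^{1/2}\to\infty$.*

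For a correctly specified model, $m_n/n^{2/5}\to\infty$ is sufficient ([10], section 5.3). That rule therefore does not carry over to misspecified models.

## 6 SUPPORT FUNCTIONS OF CONVEX SETS

Let $\mathcal F=\mathcal S$. Theorems 3.4(i) and 3.6(i) apply whenever $f_0$ is continuous and the set with support function $f_*$ has interior points. A knot $x$ is the normal direction of an edge, and $\mu\{x\}$ is the length of that edge.

For polygons the derivative can take a familiar form. Let $\mathcal U$ be the space of functions that are linear combinations of cosine and sine on each arc between consecutive knots. Write $[u](x)=u(x+)-u(x-)$.

**Lemma 6.1.** *Let $f_0$ be continuous and let $f_*$ be the support function of a polygon with interior points. Suppose that $Z=S$ and that $a_x=f_*(x)-f_0(x)>0$ for all $x\in S$. Then*
$$D(v)=\operatorname*{arg\,min}_{u\in\mathcal U}\Big\{\|v-u\|^2+\sum_{x\in S}\frac{a_x}{\mu\{x\}}\,[u](x)^2\Big\}.$$

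The hypotheses hold for $f_0=f_*-LG$ whenever $G\ge0$ is smooth, vanishes exactly at the edge normals and has $G''>0$ there. The limit is then a ridge regression of $g$ in which rotations of the edges are penalized. In particular, $D$ is not idempotent, so it is not the projection onto any cone.

## A PROOFS

### A.1 Proofs for section 2

The first lemma is the elementary one-dimensional case of spectral synthesis in Sobolev spaces; see [1], chapter 9.

**Lemma A.1.** *Let $\phi\in X$ and let $E$ be closed in $I$. If $\phi^{(i)}=0$ on $E$ for all $i<k$, there are smooth functions $\chi_j:I\to[0,1]$ with compact support in $I\setminus E$ such that $\chi_j\phi\to\phi$ in $X$.*

*Proof.* The derivatives of $\phi$ up to order $k$ vanish almost everywhere on $E$. So $\phi$ is the norm-convergent sum of the functions $\phi\mathbf 1_J$, with $J$ ranging over the components of $I\setminus E$. It suffices to treat one component, cutting off at those of its ends that do not belong to it.

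At a finite end $a$ of this kind, all derivatives of order $i<k$ vanish. Let $\eta(\delta)$ be the $L^2$ norm of $\phi^{(k)}$ on $\{|y-a|\le\delta\}$. On that set, $|\phi^{(i)}|\le\delta^{k-i-1/2}\eta(\delta)$. Take a cut-off that rises from 0 to 1 between distances $\delta/2$ and $\delta$ from $a$, with $i$th derivative $O(\delta^{-i})$. By Leibniz's rule it changes $\phi$ by $O(\eta(\delta))=o(1)$ in norm.

At an infinite end, $\phi^{(k)}\in L^2$ gives $\phi^{(i)}(y)=o(y^{k-i-1/2})$ for $i<k$. The same computation applies to a cut-off between $r$ and $2r$, with $r\to\infty$. □

*Proof of (2.1).* For compactly supported $\phi$, the identity follows by integration by parts and mollification. This covers all $\phi$ in cases (P) and (S). For $\phi\ge0$ in case (M), apply Lemma A.1 with $E=\emptyset$. Since $0\le\chi_j\phi\le\phi$ and $\chi_j\phi\to\phi$ pointwise, Fatou's lemma gives $\int\chi_j\phi\,d\mu_f\to\int\phi\,d\mu_f$. □

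*Proof of Lemma 2.1.* Recall that $f=\Pi h$ if and only if $f$ minimizes $\langle f-h,\cdot\rangle$ over $\mathcal F$. If $G$ is as in (i), then (2.1) gives $\langle f-h,\tilde f-f\rangle=\int G\,d\mu_{\tilde f}\ge0$ for all $\tilde f\in\mathcal F$. Hence $f=\Pi h$.

Conversely, let $f=\Pi h$. In case (M), $\mathcal M_k$ is the dual cone of the closed convex cone $\{L\phi:\phi\in X,\ \phi\ge0\}$. The residual $f-h$ is orthogonal to $f$ and lies in the dual cone of $\mathcal M_k$. The bipolar theorem provides $G$.

In cases (P) and (S), we have $f-h=LG_0$ for some $G_0\in X$. In case (S) this holds because $\mathcal S$ is invariant under addition of elements of $\ker L$, so that $f-h\perp\ker L$. By (2.1), $\mu_f$ minimizes $\int G_0\,d\nu$ over the non-negative measures $\nu$ that satisfy $\int p\,d\nu=\ell(p)$ for all $p\in\ker L$. These are two moment constraints, and the prescribed pair is interior to the cone of attainable pairs. The convex value function therefore has a subgradient there. That is, for some $p\in\ker L$, the measure $\mu_f$ minimizes $\int(G_0-p)\,d\nu$ over all $\nu\ge0$. Take $G=G_0-p$.

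For (ii), repeat the last paragraph with measures on $T_m$, using linear programming duality. This also works for $\mathcal C$: there $L$ is a bijection, and for finitely supported $\mu_f$ the identity (2.1) extends to all of $X$ by continuity. □

### A.2 Proofs for section 3

**Lemma A.2.** *Let $x$ be a knot and let $0<\rho'\le\rho$.*

*(i) If $x$ is flat, $0<t_n\to0$, and $\alpha_ns\le G(x+s)+Ct_n^2$ for $|s|\le\rho'$, then $\alpha_n=o(t_n)$.*

*(ii) Let $\omega$ be one of the functions $\omega_x^\bullet$, and let $\tilde\omega$ be its version with $\rho'$ in place of $\rho$. If the zeros of $G$ accumulate at $x$ on a side that enters the definition of $\omega$, then $\tilde\omega(t)/t^2$ and $\omega(t)/t^2$ both tend to infinity as $t\downarrow0$. Otherwise $\tilde\omega(t)=\omega(t)$ for small $t$.*

*Proof.* (i) Take $s=\pm Mt_n$. Since $G(x+s)=o(s^2)$, we obtain $\limsup|\alpha_n|/t_n\le C/M$ for every $M>0$.

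(ii) Clearly $0\le\tilde\omega\le\omega$. Consider $\omega_x^+$; the case of $\omega_x^-$ is symmetric. If $G(x+s_0)=0$ for some $0<s_0\le\rho'$, then $\tilde\omega(t)\ge ts_0$. Otherwise $G(x+s)$ is bounded away from zero for $\rho'\le s\le\rho$, and for small $t$ these $s$ contribute only negative values.

For $\omega_x^0$, let $\alpha_t$ attain the minimum in $\tilde\omega(t)$. Then
$$\alpha_ts+ts^2/2\le G(x+s)+\tilde\omega(t),\qquad|s|\le\rho'.\tag{A.1}$$
Suppose $G(x+s_0)=0$ with $0<|s_0|\le\rho'$. If $\tilde\omega(t_n)=O(t_n^2)$ along some null sequence, then $\alpha_{t_n}=o(t_n)$ by (i), which contradicts (A.1) at $s=s_0$.

If there is no such $s_0$, then $G(x+s)$ is bounded away from zero for $\rho'\le|s|\le\rho$. As $\tilde\omega(t)\to0$ and $G(x+s)=o(|s|)$, (A.1) forces $\alpha_t\to0$. So with $\alpha=\alpha_t$ and $t$ small, those $s$ again contribute negative values, and $\omega(t)\le\tilde\omega(t)$. □

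*Proof of Lemma 3.1.* We expand $G$ at $x$, using $LG=f_*-f_0$ and $G\ge0=G(x)$. Note that $f_*$ is of class $C^{k-2}$ near a knot.

In (i) with $G'(x)=0$, and in (ii) with $a=G''(x)$, we find $G(x\pm s)=as^2/2+o(s^2)$. In (iii), $G$ has a fourth-order expansion whose cubic term vanishes by non-negativity, so $G(x+s)=as^4/24+o(s^4)$.

If the remainder is absent and $a>0$, then for small $t$ the functions $\omega$ equal $t^2/(2a)$ and $3t^2/(2a)$, respectively. In the second case $\alpha=0$ is optimal by symmetry and convexity. In general, take $\rho'$ so small that $G$ lies between the monomials with coefficients $a\pm\eta$, apply Lemma A.2(ii), and let $\eta\downarrow0$. For $a=0$ only the upper bound on $G$ is needed.

At an endpoint, the outward function is identically zero. If $G'(x)\ne0$, then $G$ grows linearly inward, and the inward function vanishes for small $t$. □

*Proof of Lemma 3.2.* As in Shapiro's planar example [21], we use discrete self-similarity. Let $W(s)=s^2(2+\sin\log s)$ for $s>0$, and $W(0)=0$. This function is convex, since
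$$W''(s)=4+\sin\log s+3\cos\log s>0.$$
Let $x$ be the given knot, and let $\beta\ge0$ be smooth, supported near $x$ and equal to one in a neighbourhood of $x$. Put
$$G(x+s)=\beta(x+s)W(|s|)\quad(k=2),\qquad G(x+s)=\beta(x+s)W(s^2/2)\quad(k=3,4).$$
Then $G''$ is bounded in the first case and $G^{(4)}$ in the second. By Lemma 2.1, $f_0=f_*-LG$ has projection $f_*$ and multiplier $G$.

For small $t$, the function $\omega_x^+$ in the first case, and $\omega_x^0$ in the second, equals $W^*(t)=\sup_{s\ge0}\{ts-W(s)\}$. From $W(e^{2\pi}s)=e^{4\pi}W(s)$ it follows that $W^*(t)/t^2$ is periodic in $\log t$. If this ratio converged as $t\downarrow0$, it would be constant. Then $W=W^{**}$ would be quadratic, which it is not. □

The main step is to identify the subsequential limits of $D_t$ without assuming regularity. Call a positive null sequence $(t_n)$ *good* if
$$\bar\psi_x^\bullet(q)=\lim_{n\to\infty}\omega_x^\bullet(t_nq)/t_n^2$$
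exists in $[0,\infty]$ for all the functions $\omega_x^\bullet$ and all rational $q>0$. By a diagonal argument, every positive null sequence has a good subsequence. For a good sequence, put $\psi_x^\bullet(0)=0$ and
$$\psi_x^\bullet(\lambda)=\sup\{\bar\psi_x^\bullet(q):0<q<\lambda,\ q\in\mathbb Q\},\qquad\lambda>0.$$
This is the left-continuous version of $\limsup_n\omega_x^\bullet(t_n\lambda)/t_n^2$, so it is convex, non-decreasing and lower semicontinuous.

Define $\sigma_x^\psi$, $R^\psi$ and $D^\psi$ by (3.2)–(3.4), with each term $c_x^\bullet\lambda^2$ replaced by $\psi_x^\bullet(\lambda)$.

**Lemma A.3.** *Along a good sequence, $D_{t_n}(v)\to D^\psi(v)$ for every $v\in\mathbb H$.*

*Proof.* For $\phi\in X$, put
$$R_n(\phi)=t_n^{-1}\int\phi\,d\mu\quad\text{if }G+t_n\phi\ge0,\qquad R_n(\phi)=\infty\quad\text{otherwise}.$$
In the first case $\phi\ge0$ on $Z$, so $R_n(\phi)\ge0$. Also $R_n(\phi)=t_n^{-1}\Lambda_{f_*}(\phi)$ in that case, by (2.1) applied to $G+t_n\phi$ and to $G$.

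*Step 1. If $\phi_n\to\phi$ weakly in $X$, then $\liminf R_n(\phi_n)\ge R^\psi(\phi)$.*

Passing to a subsequence, we may assume that $R_n(\phi_n)$ is bounded and converges. Then $\phi\ge0$ on $Z$, and $\int\phi\,d\mu=0$ by Fatou's lemma. Thus $\phi\in\Gamma$. Next,
$$R_n(\phi_n)\ge\sum_{x\in K}\mu\{x\}\,\phi_n(x)/t_n,$$
with non-negative terms. So $\phi_n(x)=O(t_n)$ at each knot, and it suffices to show that $\liminf\phi_n(x)/t_n\ge\sigma_x^\psi(\phi)$.

Let $x$ be simple. If $\phi'(x)=0$ there is nothing to prove, so by symmetry assume $\phi'(x)<0$. Take a rational $0<q<|\phi'(x)|$. By local $C^1$ convergence, there is $\rho'>0$ such that $\phi_n(x+s)\le\phi_n(x)-qs$ for large $n$, whenever $0\le s\le\rho'$ and $x+s\in I$. Since $G+t_n\phi_n\ge0$, we get $t_n\phi_n(x)\ge\tilde\omega_x^+(t_nq)$. By Lemma A.2(ii), $\liminf\phi_n(x)/t_n\ge\bar\psi_x^+(q)$. Now let $q\uparrow|\phi'(x)|$.

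Let $x$ be flat. For every real $M$,
$$0\le t_n^{-2}(G+t_n\phi_n)(x+Mt_n)=\phi_n(x)/t_n+M\phi'(x)+o(1).$$
As $\phi_n(x)/t_n$ is bounded, $\phi'(x)=0$. If $\phi''(x)\ge0$, we are done. Otherwise take a rational $0<q<|\phi''(x)|$. By local $C^2$ convergence, there is $\rho'>0$ such that, for large $n$,
$$\phi_n(x+s)\le\phi_n(x)+\phi_n'(x)s-qs^2/2,\qquad|s|\le\rho'.$$
The choice $\alpha=-t_n\phi_n'(x)$ shows that $t_n\phi_n(x)\ge\tilde\omega_x^0(t_nq)$. Conclude as before.

*Step 2. If $R^\psi(\phi)<\infty$ and $\eta>0$, there is a sequence $\phi_n$ that converges in $X$ to a limit within distance $\eta$ of $\phi$ and satisfies $\limsup R_n(\phi_n)\le R^\psi(\phi)$.*

Let $E$ be the set of points of $S$ at which $\phi^{(i)}=0$ for all $i<k$. Since $\phi$ is of class $C^{k-1}$ and vanishes on $S$, Taylor's formula shows that $E$ contains every non-isolated point of $S$. For $k=1$ we have $E=S$.

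By Lemma A.1, choose a smooth $\chi:I\to[0,1]$ with compact support $B\subset I\setminus E$ and $\|\chi\phi-\phi\|_X<\eta$. The set $F=S\cap B$ is compact and discrete, so it is a finite set of knots. Let $\gamma$ be smooth, positive off $F$, and equal to $(y-x)^2$ near each $x\in F$. Put
$$\tilde\phi=\theta\phi+\delta\gamma,$$
with $0<\theta<1$ and $\delta>0$ chosen so that $\|\chi\tilde\phi-\phi\|_X<\eta$.

We claim that each $x\in F$ has an open neighbourhood $U_x$ and affine functions $p_{n,x}\to0$ such that
$$G+t_n(\tilde\phi+p_{n,x})\ge0\ \text{ on }U_x\text{ for large }n,\qquad\limsup_n\,p_{n,x}(x)/t_n\le\sigma_x^\psi(\phi).\tag{A.2}$$
Since $\sigma_x^\psi(\phi)<\infty$, there are four cases.

(a) *$x$ is simple and $\phi'(x)\ne0$*, say $\phi'(x)<0$. Take a rational $q$ strictly between $\theta|\phi'(x)|$ and $|\phi'(x)|$. For small $s\ge0$ we have $\tilde\phi(x+s)\ge-qs$ and $\tilde\phi(x-s)\ge0$, as far as these points lie in $I$. The constant $p_{n,x}=\omega_x^+(t_nq)/t_n$ works, because $p_{n,x}/t_n\to\bar\psi_x^+(q)\le\sigma_x^\psi(\phi)$.

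(b) *$x$ is simple and $\phi'(x)=0$.* As $x\notin E$, we have $k\ge3$, and so $G''(x)>0$. Since $\tilde\phi(x+s)=O(s^2)$, we can take $p_{n,x}=0$.

(c) *$x$ is flat, $\phi'(x)=0$ and $\phi''(x)\ge0$.* Then $\tilde\phi''(x)>0$, so $\tilde\phi\ge0$ near $x$. Take $p_{n,x}=0$.

(d) *$x$ is flat, $\phi'(x)=0$ and $\phi''(x)<0$.* Take a rational $q$ strictly between $\theta|\phi''(x)|$ and $|\phi''(x)|$, so that $\tilde\phi(x+s)\ge-qs^2/2$ for small $|s|$. Let $\alpha_n$ attain the minimum in $\omega_x^0(t_nq)$, and put
$$p_{n,x}(x+s)=\{\omega_x^0(t_nq)-\alpha_ns\}/t_n.$$
Then (A.2) holds. Since $\omega_x^0(t_nq)=O(t_n^2)$, Lemma A.2(i) gives $p_{n,x}\to0$.

This proves the claim. After shrinking the $U_x$, choose smooth functions $\beta_x$ with small disjoint supports and $\beta_x=1$ on $U_x$. Put $r_n=\sum_{x\in F}\beta_xp_{n,x}$, which tends to zero in $X$ and uniformly.

On the compact set $B\setminus\bigcup_xU_x$, the function $\tilde\phi$ is positive at every zero of $G$. It is therefore bounded below by a positive constant near these zeros, while $G$ is bounded below by a positive constant on the rest of that set. Together with (A.2), this gives $G+t_n(\tilde\phi+r_n)\ge0$ on $B$ for large $n$.

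Now put $\phi_n=\chi(\tilde\phi+r_n)$. Then $\phi_n\to\chi\tilde\phi$ in $X$, and for large $n$,
$$G+t_n\phi_n=(1-\chi)G+\chi\{G+t_n(\tilde\phi+r_n)\}\ge0.$$
Finally, $R_n(\phi_n)=\sum_{x\in F}\mu\{x\}\chi(x)p_{n,x}(x)/t_n$, whose upper limit is at most $R^\psi(\phi)$.

*Step 3. Convergence of the difference quotients.*

Let $f_n=\Pi(f_0+t_nv)$, with multiplier $G_n$, and now put $\phi_n=(G_n-G)/t_n$. Then $D_{t_n}(v)=v+L\phi_n$. Define
$$\Phi_n(\phi)=\tfrac12\|v+L\phi\|^2+R_n(\phi),\qquad\Phi(\phi)=\tfrac12\|v+L\phi\|^2+R^\psi(\phi).$$
If $G+t_n\phi\ge0$, then by convexity of the squared norm and (2.1),
$$\begin{aligned}\Phi_n(\phi)-\Phi_n(\phi_n)&\ge\langle D_{t_n}(v),L(\phi-\phi_n)\rangle+t_n^{-1}\Lambda_{f_*}(\phi-\phi_n)\\&=t_n^{-2}\{\Lambda_{f_n}(G+t_n\phi)-\Lambda_{f_n}(G_n)\}\ge0.\end{aligned}$$
So $\phi_n$ minimizes $\Phi_n$, and Step 2 yields $\limsup\Phi_n(\phi_n)\le\min\Phi$.

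From $\Phi_n(\phi_n)\le\Phi_n(0)=\frac12\|v\|^2$ we see that $L\phi_n$ is bounded and that $\int\phi_n\,d\mu\to0$. Suppose $\phi_n$ were unbounded in $X$. Then a subsequence of $\phi_n/\|\phi_n\|_X$ would converge to a non-zero $p\in\ker L$. Since $\phi_n\ge0$ on $S$, Fatou's lemma would give $p=0$ on $S$, contrary to (N).

Hence $\phi_n$ is bounded. By Step 1, each of its weak limit points minimizes $\Phi$. So $\phi_n$ converges weakly to the unique minimizer $\phi$, and $\Phi_n(\phi_n)\to\Phi(\phi)$. Each of the two terms of $\Phi_n(\phi_n)$ has lower limit at least the corresponding term of $\Phi(\phi)$, so both converge. In particular $\|v+L\phi_n\|\to\|v+L\phi\|$, and the weak convergence of $v+L\phi_n$ to $D^\psi(v)$ is strong. □

*Proof of Theorem 3.3.* If $f_0$ is regular, every positive null sequence is good, with $\psi_x^\bullet(\lambda)=c_x^\bullet\lambda^2$. Lemma A.3 then gives $D_t(v)\to D(v)$.

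Conversely, suppose $\Pi$ is directionally differentiable at $f_0$. Then $D^\psi$ is the same for all good sequences. Define $r^\psi(-L\phi)=R^\psi(\phi)$ for $\phi\in\Gamma$, and $r^\psi=\infty$ elsewhere on $\mathbb H$. By (N), this is a well-defined, convex, lower semicontinuous function with $r^\psi(0)=0$. Its proximal map is $v\mapsto v-D^\psi(v)$. A proper, convex, lower semicontinuous function on a Hilbert space is determined up to an additive constant by its proximal map [18]. Hence $R^\psi$ is the same for all good sequences.

Fix one of the functions $\omega=\omega_x^\bullet$. If the zeros of $G$ accumulate on a relevant side of $x$, the limit (3.1) exists by Lemma A.2(ii). Otherwise let $\beta\ge0$ be smooth, equal to one near $x$ and supported within distance $\rho$ of $x$. For $\bullet=+,-,0$, respectively, and $\lambda\ge0$, the function
$$-\lambda(y-x)\beta(y),\qquad\lambda(y-x)\beta(y),\qquad-\tfrac12\lambda(y-x)^2\beta(y)\tag{A.3}$$
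lies in $\Gamma$, and $R^\psi$ takes the value $\mu\{x\}\psi_x^\bullet(\lambda)$ there. So $\psi=\psi_x^\bullet$ does not depend on the good sequence.

If $(t_n)$ is good and $q>0$ is rational, then $(qt_n)$ is good, with associated function $q^{-2}\psi(q\lambda)$. Therefore $\psi(q\lambda)=q^2\psi(\lambda)$, and by monotonicity $\psi(\lambda)=c\lambda^2$ for some $c\in[0,\infty]$. Since $\psi(1)\le\bar\psi(1)\le\psi(\lambda)$ for $\lambda>1$, we get $\omega(t_n)/t_n^2\to c$ along every good sequence. This proves (3.1). □

*Proof of Corollary 3.5.* Under the stated conditions, $R$ is a quadratic form on a linear subspace and infinite elsewhere. So $D$ is linear.

Conversely, if $D$ is linear, then it is odd. By the uniqueness property of proximal maps used above, $R$ is even. If $Z\ne S$, a small bump function $\beta$ at a point of $Z\setminus S$ has $R(\beta)=0$ and $R(-\beta)=\infty$. Hence $Z=S$. The functions (A.3) and their negatives then lie in $\Gamma$, and evenness gives $c_x^+=c_x^-$ and $c_x^0=0$. □

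The converse statements in Theorems 3.4 and 3.6 rest on the next lemma. The second half of its proof is the usual uniqueness argument for monotone transport maps; compare Brenier [4].

**Lemma A.4.** *Let $P_n:\mathbb H\to\mathbb H$ be non-expansive gradients of convex functions, and let $Y_n\rightsquigarrow g$ with $g$ non-degenerate. If $P_n(Y_n)$ converges in distribution, then $P_n(v)$ converges for every $v\in\mathbb H$.*

*Proof.* Fix $v$ and $\eta>0$. We have $\liminf\Pr(\|Y_n-v\|<\eta)>0$, and the sequence $P_n(Y_n)$ is tight. So for large $n$, the point $P_n(v)$ lies within distance $\eta$ of a fixed compact set. Hence $\{P_n(v):n\geq1\}$ is totally bounded.

By separability and equicontinuity, every subsequence of $P_n$ has a further subsequence converging pointwise to a non-expansive map $P$. This map is the gradient of the convex function $V(v)=\int_0^1\langle P(sv),v\rangle\,ds$. By the extended continuous mapping theorem ([22], Theorem 18.11), $P(g)$ has the limit law of $P_n(Y_n)$.

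Let $Q$ be another such limit and let $V^*$ be the convex conjugate of $V$. The variable $V^*(P(g))=\langle g,P(g)\rangle-V(g)$ is integrable and has the same law as $V^*(Q(g))$. Therefore
$$\mathbb E\{V(g)+V^*(Q(g))-\langle g,Q(g)\rangle\}=\mathbb E\langle g,P(g)-Q(g)\rangle.$$
The integrand on the left is non-negative by Fenchel's inequality. Interchanging $P$ and $Q$ shows that the right-hand side is also non-positive. So Fenchel's inequality is almost surely an equality, which means $Q(g)=\nabla V(g)=P(g)$. Continuity and full support give $P=Q$. □

The projection onto a closed convex set $\mathcal G$ is the gradient of the convex function $h\mapsto\sup_{f\in\mathcal G}\{\langle h,f\rangle-\frac12\|f\|^2\}$. Lemma A.4 thus applies to the maps $D_{\varepsilon_n}$ and to
$$P_n(v)=\varepsilon_n^{-1}\{\Pi_{m_n}(f_0+\varepsilon_nv)-f_*\}.$$
With $Y_n=\varepsilon_n^{-1}(\hat f_n-f_0)$, the two normalized estimators are $D_{\varepsilon_n}(Y_n)$ and $P_n(Y_n)$.

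*Proof of Theorem 3.4.* Part (i) follows from Theorem 3.3 and the extended continuous mapping theorem.

For (ii), suppose $D_{\varepsilon_n}(Y_n)$ converges in distribution. By Lemma A.4, $D_{\varepsilon_n}$ converges pointwise. As $t\downarrow0$, we can choose $n=n(t)\to\infty$ with $\varepsilon_n/t\to1$. The identity
$$D_t(v)=(\varepsilon_n/t)\,D_{\varepsilon_n}(tv/\varepsilon_n)$$
and non-expansiveness show that $D_t(v)$ converges. By Theorem 3.3, $f_0$ is regular. □

*Proof of Theorem 3.6(i).* By equicontinuity and the extended continuous mapping theorem, it suffices to prove that $P_n(v)-D_{\varepsilon_n}(v)\to0$ for bounded, integrable $v$, since such $v$ are dense.

Put $m=m_n$, $h=f_0+\varepsilon_nv$ and $f=\Pi h$. We will find $\tilde f\in\mathcal F_m$ such that $e=\tilde f-f$ satisfies
$$\|e\|^2=O(m^{-2}),\qquad\langle f_*-f_0,e\rangle=O(m^{-2}).\tag{A.4}$$
Since $\|(f-h)-(f_*-f_0)\|=O(\varepsilon_n)$, it will follow that
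$$\|\Pi_mh-f\|^2\le\|h-\Pi_mh\|^2-\|h-f\|^2\le\|e\|^2+2\langle f-h,e\rangle=O(m^{-2}+\varepsilon_n/m)=o(\varepsilon_n^2).$$

For $\mathcal A$ and $\mathcal S$, let $\tilde f$ agree with $f$ on $T_m$ and solve $L\tilde f=0$ between grid points. This is the linear interpolant, or the support function of the circumscribed polygon, so $\tilde f\in\mathcal F_m$. On an open cell $J$ of length $\delta\le\pi/2$, the Dirichlet Green function of $-L$ lies between 0 and $\delta$. Hence $0\le e\le\delta\mu_f(J)$ on $J$, and
$$\|e\|_\infty\le\delta\mu_f(I),\qquad\|e\|_1\le\delta^2\mu_f(I).$$
The mass $\mu_f(I)$ equals 2 or $\int f$, and is bounded in $n$. This gives (A.4).

For $\mathcal C$, Lemmas 4.3(i) and 4.4 of [10] state that $\|\Pi h\|_1\le\|h\|_1$ and $\|\Pi h\|_\infty\le2\|h\|_\infty$. So $f$ and $f_*-f_0$ are bounded in both norms. As in [10], let $\tilde f$ be the linear interpolant on $T_m\cup\{0\}$ of $f^\circ=(f-f(m^2))_+$, extended by zero. Write $e_1=\tilde f-f^\circ$ and $e_2=f^\circ-f$. Then
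$$\|e_2\|_\infty\le f(m^2)\le\|f\|_1/m^2,\qquad\|e_2\|_1\le\|f\|_1,\qquad\|e_1\|_\infty\le\|f\|_\infty.$$
Between consecutive points $y_j=(j/m)^2$ we have $(y-y_j)(y_{j+1}-y)\le3y/m^2$. Therefore
$$\|e_1\|_1=\frac12\sum_{j<m^2}\int_{(y_j,y_{j+1})}(y-y_j)(y_{j+1}-y)\,d\mu_f(y)\le\frac{3}{2m^2}\int y\,d\mu_f(y)=\frac{3\|f\|_\infty}{2m^2}.$$
Hölder's inequality yields (A.4). □

*Proof of Theorem 3.6(ii).* Apply Lemma A.4 to the sequence obtained by interlacing $D_{\varepsilon_n}$ and $P_n$. It shows that $P_n(v)\to D(v)$ for all $v$.

By Lemma 3.1 and its proof, $a=f_*(x)-f_0(x)>0$, the knot $x$ is isolated in $Z$, and $\sigma_x(\phi)=\phi'(x)^2/(2a)$. Let $\beta\ge0$ be any smooth function that equals one near $x$ and is supported in a small interval meeting $Z$ only in $x$. Put $\zeta(y)=(y-x)\beta(y)$. Then $\phi_v+s\zeta\in\Gamma$ for all real $s$, and optimality in (3.4) gives
$$\langle D(v),L\zeta\rangle=-\mu\{x\}\,\phi_v'(x)/a,\qquad v\in\mathbb H.\tag{A.5}$$

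Fix one such $\zeta$, and put $v=-L\zeta$ and $\kappa=\phi_v'(x)$. Projections are firmly non-expansive, so (A.5) gives
$$\mu\{x\}\kappa/a=\langle D(v),v\rangle\ge\|D(v)\|^2.$$
If $\kappa$ were zero, then $D(v)=0$. By (N) this would give $\phi_v=\zeta$ and $\kappa=1$, a contradiction. Thus $\kappa>0$. By homogeneity, $\phi_{\lambda v}=\lambda\phi_v$ for $\lambda\ge0$.

Let $\mu_n^\lambda$ and $G_n^\lambda$ be the measure and a multiplier of $\Pi_{m_n}(f_0+\varepsilon_n\lambda v)$. These projections tend to $f_*$, so $\mu_n^\lambda\to\mu$ vaguely by (2.1). Fix $\lambda>\lambda'\ge0$ and put $w_n=(G_n^\lambda-G_n^{\lambda'})/\varepsilon_n$. Then
$$w_n\le0\text{ on }\operatorname{supp}\mu_n^\lambda,\qquad w_n\ge0\text{ on }\operatorname{supp}\mu_n^{\lambda'},\qquad Lw_n\to(\lambda-\lambda')L\phi_v.$$
Each point of $S$ is a limit of points from each of the two supports. So every locally uniform subsequential limit of positive multiples of $w_n$ vanishes on $S$. As in Step 3 above, (N) implies that $w_n$ is bounded in $X$, and then that $w_n\to(\lambda-\lambda')\phi_v$ weakly.

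Since $\kappa>0$, there is an interval $J$ around $x$ on which $w_n$ is strictly increasing for all large $n$. Within $J$, every atom of $\mu_n^\lambda$ therefore lies at or to the left of every atom of $\mu_n^{\lambda'}$.

Now take a new pair $\beta,\zeta$ as above, supported in $J$, and let $b_n^\lambda$ be the barycentre of the measure $\beta\,d\mu_n^\lambda$. By the ordering of the atoms, $[b_n^\lambda,b_n^{\lambda'}]$ contains a point of $T_{m_n}$ for large $n$. By (2.1) and (A.5),
$$b_n^\lambda-x=\frac{\int\zeta\,d\mu_n^\lambda}{\int\beta\,d\mu_n^\lambda}=\frac{\varepsilon_n\langle P_n(\lambda v),L\zeta\rangle}{\mu\{x\}+o(1)}=-\varepsilon_n\{\lambda\kappa/a+o(1)\},$$
and likewise for $\lambda'$.

Apply this with $(\lambda,\lambda')=(\eta,0)$ and with $(3\eta,2\eta)$, where $\eta>0$. For large $n$ we obtain two distinct grid points, both tending to $x$, at distance at most $\{3\eta\kappa/a+o(1)\}\varepsilon_n$ from each other. Near $x$, distinct points of $T_m$ are at least a fixed positive multiple of $1/m$ apart. As $\eta$ was arbitrary, $m_n\varepsilon_n\to\infty$. □

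### A.3 Proofs for sections 4 to 6

*Proof of Corollary 4.1.* For $k=1$ regularity is vacuous, and for $k\ge5$ it follows from Lemma 3.1. For $k=2,3,4$, apply Lemma 3.2 to $f_*=(x-\cdot)_+^{k-1}$ with $x\in I$. Theorem 3.3 gives the first statement.

For the second, let $b=1$. By Lemma 2.1 and (2.1), the projection of $\phi\in X$ onto the non-negative cone is the multiplier $G$ of $h=-L\phi$, so that $LG=\Pi h-h$. Moreover, $\mathbb H$ is the orthogonal sum of $LX$ and the polynomials of degree less than $k$, and $\Pi$ commutes with the addition of such polynomials. So one projection is everywhere directionally differentiable exactly when the other is. □

*Proof of Corollary 5.1.* Condition (N) holds, and $f_0$ is regular by Lemma 3.1. Suppose $x\in S\cap(0,1)$ and $f_0(x)\ne f_*(x)$. Then $G''(x)>0$, so $x$ is isolated in $Z$ and is a knot. Apply Theorems 3.4 and 3.6. □

*Proof of Lemma 6.1.* Here $\Gamma$ is the space of functions in $X$ that vanish on $S$. With $u=D(v)$, optimality in (3.4) reads
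$$\langle u,L\zeta\rangle+\sum_{x\in S}\mu\{x\}\phi_v'(x)\zeta'(x)/a_x=0,\qquad\zeta\in\Gamma.$$
Test functions supported off $S$ show that $u\in\mathcal U$. For $w\in\mathcal U$ and $\zeta\in\Gamma$, integration by parts gives $\langle w,L\zeta\rangle=-\sum_x[w](x)\zeta'(x)$. Taking $w=u$ yields $[u](x)=\mu\{x\}\phi_v'(x)/a_x$. Taking $\zeta=\phi_v$ then yields
$$\langle u-v,w\rangle+\sum_{x\in S}\frac{a_x}{\mu\{x\}}[u](x)[w](x)=0,\qquad w\in\mathcal U.$$
These are the normal equations of the stated problem. □
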